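\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rb}{\bar\rho}

\begin{document}

\title{Bounded local plasticity cannot sustain activity below $N^{-2/3}$
in fully connected networks of excitatory stochastic neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks with slowly recovering synapses or gains operate near an absorbing
critical point, where demographic noise excites oscillations that can silence
them. This has been studied for particular homeostatic rules. Here we ask how
much a better rule could achieve. We consider $N$ fully connected excitatory
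stochastic neurons with the rational firing function, no voltage memory and no
external input. Each coupling may be any bounded nonnegative function of the
complete spike trains of the two neurons that it joins. We prove that, at a
small mean activity $\rb$, every such rule lets the network fall silent within
a time of order $\rb^{-1/2}\exp(CN\rb^{3/2})$, and we give a corresponding
lower bound on the amplitude of the fluctuations. The exponent is sharp up to
a constant factor. Depressing synapses with two recovery times, $\tau$ and
$\sqrt\tau$, started near their fixed point, keep an activity of order
$1/\tau$ for a time $\exp(cN\tau^{-3/2})$, without fine tuning of parameters.
In this class of networks, the size needed to suppress the oscillations can
thus be lowered from order $\tau^2$, for one recovery time, to order
$\tau^{3/2}$, and no further. The smallest activity that can be sustained for
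a time $N^a$, with fixed $a\ge2$, is of order $(\log N/N)^{2/3}$.
\end{abstract}

\section{Introduction}

Dissipative networks can be brought near an absorbing phase transition by
homeostatic feedback, such as the depressing synapses of Levina, Herrmann and
Geisel (LHG)~\cite{Levina} or dynamic neuronal gains~\cite{Brochini,Costa}.
The outcome is known as self-organized quasi-criticality (SOqC), because the
network performs stochastic oscillations (SO) around the
transition~\cite{Bonachela1,Bonachela2}. To be biologically plausible the
feedback should be local: a synapse may use the firing of the neurons that it
connects, but not the global activity~\cite{Review}.

Kinouchi, Brochini, Costa, Campos and Copelli~\cite{Kinouchi} explained the SO
by a mean-field (MF) analysis. For a recovery time $\tau$, their
two-dimensional maps have a focus with activity of order $1/\tau$ and
eigenvalues of modulus $1-O(1/\tau)$. Demographic noise excites this weakly
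damped focus and throws the network into the absorbing state. In their
simulations of a cellular automaton, the SO start to shrink only beyond a
crossover size $N(\tau)$. They conjectured that this scenario is common to
adaptive models in general.

That work, the mechanisms reviewed in~\cite{Review} and the recent rigorous MF
theory of synaptic depression~\cite{Cormier} all concern specified rules. They
leave open whether a cleverer local rule could remove the SO. Limits valid for
whole classes of feedback are known in other settings, notably for molecular
fluctuations~\cite{Lestas} and for linear control on lattices~\cite{Bamieh},
and we take this point of view from there. Control of nearly critical
excitable networks has been studied with a global feedback
signal~\cite{Finlinson}. We know of no earlier bound that covers all local
plasticity rules.

Here we prove such a bound for the finite, fully connected network
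of~\cite{Kinouchi}, with bounded excitatory couplings and no MF approximation.
At activity $\rb$, the stability of any local rule is limited by the number
$N\rb^{3/2}$ (Theorem~\ref{thm:lower}). We then show that LHG synapses with a
second, faster pool of resources reach this limit when started near their
fixed point (Theorem~\ref{thm:two}), and that ordinary LHG synapses do not
(Proposition~\ref{prop:one}).

Two of the scales involved have counterparts in epidemic theory. The size
$\tau^2$ for one pool is the analogue of the critical community size of
recurrent epidemics~\cite{Nasell,Kamenev}, and we prove
Proposition~\ref{prop:one} only to make the comparison rigorous. The scales
$N^{1/3}$ and $N^{2/3}$ describe a single critical outbreak that depletes its
susceptible population~\cite{MartinLof,BenNaim}. Our result is that they also
limit sustained activity under every bounded local rule, and that a simple
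self-tuning rule attains them.

\section{Stochastic neurons with a general local rule}

We use the discrete time neurons of~\cite{Kinouchi} in the case analysed
there, with leakage parameter $\mu=0$ and no external input. Let
$X_i[t]\in\{0,1\}$ indicate a spike of neuron $i=1,\dots,N$ at time $t$, and
let $\rho[t]=N^{-1}\sum_iX_i[t]$ be the activity. Given the past, the neurons
fire independently at time $t+1$, with probabilities $\Phi(v_i[t])$, where
\begin{equation}
\Phi(v)=\frac{v}{1+v}\:,\qquad
v_i[t]=\frac1N\sum_{j=1}^N M_{ij}[t]\,X_j[t]\:. \label{model}
\end{equation}
In terms of gains and synaptic weights, the effective coupling is
$M_{ij}[t]=(1-X_i[t])\,\Gamma_i[t+1]\,W_{ij}[t]$. A time with $\rho[t]=0$ is
called \emph{silent}. It ends an avalanche and, as usual, one neuron is forced
to fire at the next step.

\subsection{Local rules}

A \emph{local rule with bound $B$} is any choice of couplings of the form
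\begin{equation}
M_{ij}[t]=m_{ij,t}\bigl(X_i[0],\dots,X_i[t];\,X_j[0],\dots,X_j[t]\bigr)
\in[0,B]\:. \label{local}
\end{equation}
The functions $m_{ij,t}$ are arbitrary. They may differ between synapses, and
may depend on the time, on $N$ and on random data drawn in advance. So a rule
can have unlimited memory, a common clock and finely tuned parameters.

This class contains LHG synapses, LHG gains, refractory periods of any length,
bounded Hebbian and spike-timing dependent plasticity, and their combinations.

\subsection{Fluctuations that no local rule can suppress}

For a level $\rb>0$ and a tolerance $\eta>0$, let
\[
T_\eta=\min\{t\ge0:\ |\rho[t]/\rb-1|>\eta\}\:.
\]
Let $R[t]$ be the number of silent times in $\{0,\dots,t\}$.

\begin{theorem}\label{thm:lower}
Suppose that $0<\beta=B\rb\le1/64$. Put $\ell=\lceil\beta^{-1/2}\rceil$ and
$C_0=6000$. The following bounds hold for every $N$, every local rule with
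bound $B$, every initial state and every $t\ge1$.

\noindent{\rm(a)} For $0<\eta\le1/16$,
\[
\Pr(T_\eta>t)\le
\exp\Bigl(-\frac{\eta^2}{4}\Bigl\lfloor\frac t\ell\Bigr\rfloor
e^{-C_0\eta^2N\beta^{3/2}}\Bigr)\:.
\]
{\rm(b)} With
$\mathcal R=\frac1{512}\lfloor t/\ell\rfloor\,e^{-C_0N\beta^{3/2}}$,
\[
\Pr\Bigl(\frac1t\sum_{s<t}\rho[s]\le\rb\ \text{ and }\ R[t]\le\mathcal R\Bigr)
\le e^{-\mathcal R}\:.
\]
\end{theorem}

Part (a) says that the activity cannot be kept in a narrow band. Part (b) says
that activity with a low time average must be cut into avalanches. It assumes
no stationarity, so it also covers rules that produce bursts or rhythms.

The proof is in the Supplementary Information, but the exponent has a simple
heuristic explanation. In $\ell$ steps only a fraction $\rb\ell$ of the neurons
fire. The others have the same spike train whatever the network does. Feedback
can therefore change the branching ratio by about $\rb\ell$, and the logarithm
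of the activity by about $\rb\ell^2$. For $\ell$ below $\rb^{-1/2}$ the network
is in effect an uncontrolled branching process. A critical branching process
with $N\rb$ individuals dies within $\ell$ steps with probability about
$\exp(-cN\rb/\ell)$, which gives $\exp(-cN\rb^{3/2})$.

This argument is not a proof, because a rule may route all the activity through
the few neurons that have recently fired. We instead remove whole families of
spikes from a realization of the network, in such a way that the remaining
spikes form a process with an explicit law. We then show that the original
network imitates this pruned process with probability at least of order
$\exp(-CN\beta^{3/2})$.

\subsection{The role of locality and boundedness}

Locality is essential. Take $B>1$, $W_{ij}=1$ and the non-local gains
$\Gamma_i[t+1]=\min\{B,\rb/\rho[t]\}$, and fix $0<\eta\le1-1/B$. Inside the
band, $N\rho[t+1]$ is binomial with mean $N\rb\,(1-O(\rb))$. For small $\rb$,
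the Chernoff bound gives an exit probability of at most $2e^{-cN\rb}$ per
step. In the fully connected network the membrane potential reveals $\rho[t]$,
so a rule that reads it is not local in the sense of Eq.~(\ref{local}).

Some rules, such as the one-parameter gain dynamics of~\cite{Costa}, have no a
priori bound. Applying Theorem~\ref{thm:lower} to $\min\{M_{ij},B\}$ shows that
its estimates still hold for the stated events intersected with the event that
no coupling exceeds $B$ up to time $t$.

\section{LHG synapses with two recovery times}

We now give a rule that attains the exponent $N\rb^{3/2}$. The gains are fixed
at $\Gamma=1$; another value only multiplies the baselines $A_k$ below by
$\Gamma$. Each synapse draws on two pools, $W_{ij}=W_j^{(1)}+W_j^{(2)}$, and
each pool follows the LHG dynamics:
\begin{equation}
W_j^{(k)}[t+1]=W_j^{(k)}[t]+\frac{A_k-W_j^{(k)}[t]}{\tau_k}
-u\,W_j^{(k)}[t]X_j[t]\:. \label{pools}
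\end{equation}
We take
\begin{equation}
\tau_1=\tau\:,\qquad \tau_2=\sqrt\tau\:,\qquad 0<u<1\:,\qquad
0<A_2<1<A_1+A_2\:. \label{param}
\end{equation}
So the fast pool alone is subcritical and the two pools together are
supercritical. Initial weights lie in $[0,A_k]$, and for large $\tau$ they stay
there. This is a local rule with bound $A_1+A_2$, and it does not use $N$.
Depression with two time constants has been used to fit cortical
synapses~\cite{Varela}, although not with this relation between them.

\subsection{Stability of the fixed point and of the finite network}

Define
\[
\bar W_k=\frac1N\sum_jW_j^{(k)}\:,\qquad
U_k=\frac1N\sum_jW_j^{(k)}X_j\:,\qquad U=U_1+U_2\:.
\]
A neuron that has just fired is refractory, and every other neuron fires with
probability $\Phi(U)$. Write $\E_t$ for expectation given the past up to time
$t$. If $\rho[t]>0$, then, with the right-hand sides evaluated at time $t$,
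\begin{equation}
\begin{aligned}
\bar W_k[t+1]&=\bar W_k+(A_k-\bar W_k)/\tau_k-uU_k\:,\\
\E_t\,\rho[t+1]&=\Phi(U)\,(1-\rho)\:,\\
\E_t\,U_k[t+1]&=\Phi(U)\,b_k\:,
\end{aligned}\label{map}
\end{equation}
where
\[
b_k=\frac1N\sum_j(1-X_j[t])\,W_j^{(k)}[t+1]
=\Bigl(1-\frac1{\tau_k}\Bigr)(\bar W_k-U_k)+\frac{(1-\rho)A_k}{\tau_k}\:.
\]
These identities are exact for finite $N$. Their right-hand sides define the
MF map. We mark its active fixed point by stars and measure the distance to it
by
\begin{equation}
d[t]=\Bigl|\frac{\rho[t]}{\rho^*}-1\Bigr|
+\sum_k\Bigl|\frac{U_k[t]}{U_k^*}-1\Bigr|
+\sqrt\tau\sum_k\bigl|\bar W_k[t]-\bar W_k^*\bigr|\:. \label{dist}
\end{equation}

\begin{theorem}\label{thm:two}
Assume (\ref{param}). There are positive constants $c,C,\eta_0,\tau_0$,
depending only on $A_1,A_2,u$, such that the following holds for
$\tau\ge\tau_0$.

\noindent{\rm(a)} The MF map has a unique fixed point with $U^*>0$. Its
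eigenvalues satisfy $|\lambda|\le1-c/\sqrt\tau$ and, as $\tau\to\infty$,
\[
\tau\rho^*\to\frac{A_1+A_2-1}{u(1-A_2)}\:,\qquad
\bar W_1^*+\bar W_2^*=1+O(1/\tau)\:.
\]
{\rm(b)} For all $N$, $t$ and $0<\eta\le\eta_0$, and every initial state with
$d[0]\le c\eta$,
\[
\Pr\Bigl(\max_{s\le t}d[s]>\eta\Bigr)\le
C(t+1)\,e^{-c\eta^2N\tau^{-3/2}}\:.
\]
Such initial states exist whenever $\eta^2N\ge\tau^{3/2}$.
\end{theorem}

The fixed point lies within $O(1/\tau)$ of the critical point of the static
network for an open set of parameters, just as in~\cite{Kinouchi}. Its damping
rate, however, is at least of order $\tau^{-1/2}$. The law
$|\lambda|=1-O(1/\tau)$ therefore does not extend to rules with two adaptive
variables. Since $\rho^*$ is of order $1/\tau$, the exponent in (b) matches
those of Theorem~\ref{thm:lower} up to a constant factor.

\subsection{Comparison with a single recovery time}

Ordinary LHG synapses correspond to $A_1=A>1$ with the second pool removed.
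Equations~(\ref{map}) and~(\ref{dist}) then apply with $k=1$ only, and
$\tau\rho^*\to(A-1)/u$.

\begin{proposition}\label{prop:one}
For one pool with $A>1$ and $0<u<1$, there are positive constants
$c,C,\eta_0,\tau_0$ with the following property. If $\tau\ge\tau_0$,
$\eta\le\eta_0$, $d[0]\le\eta$ and
\[
C\tau^{3/2}\le\eta^2N\le c\,\tau^2\:,
\]
then the exit time from the band around $\rb=\rho^*$ satisfies
$\Pr(T_\eta\le\tau)\ge1/2$.
\end{proposition}

At the upper end of this range, the network with one pool is likely to leave
the band within one recovery time. With two pools it stays inside for a time
$e^{c\sqrt\tau}$.

\subsection{Optimal dependence on system size}

The two theorems determine, up to constants, the lowest sustainable activity
and the smallest amplitude of the SO in a long recording.

\begin{corollary}\label{cor}
Fix $B>1$. There are $c,C>0$ such that, for large $N$ and $t\ge N^2$, each of
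the following four conclusions holds with probability at least $1-1/t$. All
rules have bound $B$.

\noindent{\rm(a)} Let $\log t\le cN$. Under any local rule and from any
initial state, either $R[t]\ge1$ or
\[
\frac1t\sum_{s<t}\rho[s]\ge c\Bigl(\frac{\log t}{N}\Bigr)^{2/3}.
\]
For a suitable two-pool rule and initial state,
$0<\rho[s]\le C(\log t/N)^{2/3}$ for all $s\le t$.

\noindent{\rm(b)} Let $\rb\le c$ and $\log t\le cN\rb^{3/2}$. Under any local
rule and from any initial state,
\[
\max_{s\le t}\Bigl|\frac{\rho[s]}{\rb}-1\Bigr|
\ge c\,\sqrt{\frac{\log t}{N\rb^{3/2}}}\:.
\]
For a suitable two-pool rule and initial state, the reverse inequality holds
with $C$ in place of $c$.
\end{corollary}

\section{Discussion and Conclusion}

Our results separate two aspects of the scenario of~\cite{Kinouchi}. The
damping rate $1/\tau$ depends on the chosen rule, and a second recovery time
raises it to order $\tau^{-1/2}$ while the distance to criticality remains
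$O(1/\tau)$. Frequent falls into the absorbing state at sizes below
$\tau^{3/2}$, on the other hand, occur for every bounded local rule whose
activity is of order $1/\tau$. In this network, uninterrupted activity needs on
average at least about $N^{1/3}$ spikes per step, whereas a global controller
needs only about $\log N$ to last for a polynomial time.

The limits of the results should be kept in mind. They determine exponents,
and the constant $C_0$ is too crude to be informative at the sizes usually
simulated. Theorem~\ref{thm:two} concerns initial states near the fixed point,
and we have not proved attraction from arbitrary states. We also make no claim
about the distribution of avalanche sizes.

The lower bound uses the rational firing function, excitatory couplings of
order $1/N$ and the absence of voltage memory. It does not cover the sparse
cellular automaton of~\cite{Kinouchi}. Inhibition seems the most interesting
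extension. Removing an inhibitory spike can create new spikes, so the pruning
argument fails, and we do not know whether a balanced network with local rules
can go below $N^{-2/3}$.

\section*{Methods}

All results are proved analytically in the Supplementary Information, and no
simulations are used. The exponential thresholds in the coupling are borrowed
from Sellke's construction of epidemics~\cite{Sellke}. The change of measure
and the Lyapunov function estimates are standard techniques.

\section*{Supplementary Information}

\subsection*{Coupling with a pruned network}

We first work in one window of $\ell$ steps. Call its initial time $0$,
condition on the past and on the random data of the rule, and switch off the
forced firing. The couplings are then deterministic functions of the spike
trains inside the window, still of the form (\ref{local}). For a path
$x=(x[0],\dots,x[\ell])$, let $n_x[t]=\sum_ix_i[t]$ and let $v_i(x,t)$ be the
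drive in Eq.~(\ref{model}). We have
\begin{equation}
0\le v_i(x,t)\le Bn_x[t]/N\:. \label{drive}
\end{equation}
Let $P$ be the law of the path of the network.

Fix $\delta>0$ and $a_0,\dots,a_{\ell-1}\in[0,1]$, and put
$f_t=\prod_{s<t}(1-a_s)$. The \emph{pruned network} $Y$ has the same initial
state and the same rule, with two changes. First, each neuron holds a threshold
$\zeta_i$, exponential with mean one, drawn independently at time $0$ and
redrawn after each of its later spikes. The neuron is \emph{muted} if
$\zeta_i\le\delta$. A muted neuron does not fire, and so it stays muted.
Second, the other neurons fire at time $t+1$ independently with probabilities
$\Phi((1-a_t)v_i(Y,t))$. Let $Q$ be the law of the path of $Y$. The thresholds
are not part of this path.

\begin{lemma}\label{lem:couple}
One can construct together $X$ with law $P$, $Y$ with law $Q$, and random
integers $0\le\hat n[t]\le n_X[t]$ such that
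\begin{equation}
\E\bigl[\hat n[t]\,\big|\,X\bigr]=f_t\,n_X[t]\:,\qquad 0\le t\le\ell\:,
\label{thin}
\end{equation}
and such that $n_Y[t]\le\hat n[t]$ for all $t\le\ell$ on the event
\begin{equation}
\frac BN\sum_{s\le t}\bigl(n_X[s]-(1-a_s)\,n_Y[s]\bigr)\le\delta
\quad\text{for all }t<\ell\:. \label{budget}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Parents and marks.} Refine the step of $X_i$ from $t$ to $t+1$ into
outcomes with the following weights:
\begin{center}
\begin{tabular}{ll}
silence & $1$\\
unmarked spike with parent $j$ & $(1-a_t)M_{ij}[t]X_j[t]/N$\\
marked spike with parent $j$ & $a_tM_{ij}[t]X_j[t]/N$
\end{tabular}
\end{center}
The total weight is $1+v_i(X,t)$. Suppose that the neurons choose their
outcomes independently, with probabilities proportional to the weights. Then
$X$ has law $P$. Given the whole path $X$ and all the parents, the spikes are
marked independently, those at time $t+1$ with probability $a_t$. Let
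$\hat n[t]$ count the spikes at time $t$ that are unmarked and have no marked
ancestor, the spikes at time $0$ being unmarked. This gives Eq.~(\ref{thin}).
It remains to generate these outcomes jointly with $Y$.

\emph{Construction.} Let $\theta$ be the first $t<\ell$ at which the
inequality in (\ref{budget}) fails, with $\theta=\ell$ if there is none. Call
neuron $i$ \emph{clean} at time $t$ if $X_i[s]=Y_i[s]$ for all $s\le t$. We
maintain two properties for $t\le\theta$, both of which hold at $t=0$:
\begin{itemize}
\item[(I)] if $Y_j[t]=1$, then $j$ is clean and its spike is counted by
$\hat n[t]$;
\item[(II)] every neuron that is not clean is muted.
\end{itemize}

Let $t<\theta$. A neuron that is not clean chooses its outcome in $X$ with
fresh randomness and is silent in $Y$. For a clean neuron $i$, call a spike
outcome \emph{good} if it is unmarked and its parent $j$ has $Y_j[t]=1$. Call
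the other spike outcomes \emph{bad}. For such a parent both $i$ and $j$ are
clean, so by locality $M_{ij}[t]$ is the same in the two networks. The good
outcomes therefore have total weight $v_i'=(1-a_t)v_i(Y,t)$. With
$v_i=v_i(X,t)$, put
\begin{equation}
h_i=\log\frac{1+v_i}{1+v_i'}\:,\qquad
0\le h_i\le v_i-v_i'\le\frac BN\bigl(n_X[t]-(1-a_t)n_Y[t]\bigr)\:.
\label{hazard}
\end{equation}
Let $H_i$ be the sum of the values of $h_i$ over the earlier steps since
$\zeta_i$ was last drawn. Since $t<\theta$, Eq.~(\ref{hazard}) gives
$H_i+h_i\le\delta$. Update the clean neuron as follows.
\begin{enumerate}
\item If $\zeta_i\le H_i+h_i$, choose a bad outcome in $X$, proportionally to
the weights. The neuron is silent in $Y$.
\item Otherwise choose between silence and the good outcomes, proportionally
to the weights. The neuron fires in $Y$ exactly when the outcome is good and
$\zeta_i>\delta$. In that case redraw $\zeta_i$.
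\end{enumerate}
A neuron can cease to be clean only if $\zeta_i\le\delta$, so (II) is
preserved. Every new spike of $Y$ is a good spike of a clean neuron, so (I) is
preserved. From time $\theta$ on, let $X$ and $Y$ follow their own rules with
independent fresh randomness, with $Y$ keeping its current thresholds. On the
event (\ref{budget}) we have $\theta=\ell$, and (I) gives
$n_Y[t]\le\hat n[t]$ for $t\le\ell$.

\emph{Law of $Y$.} Let $t<\theta$, and condition on everything generated so
far, including the thresholds. A muted neuron does not fire in $Y$. Any other
neuron is clean by (II) and has $\zeta_i>\delta\ge H_i+h_i$. It therefore uses
step 2 and fires with probability $v_i'/(1+v_i')$, independently of the
others. This is the transition of the pruned network.

\emph{Law of $X$.} Now condition on both paths, the parents and the marks up
to time $t\le\theta$, but not on the thresholds. We claim that the residuals
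$\zeta_i-H_i$ of the clean neurons are independent exponentials with mean one.
This holds at $t=0$. Suppose that it holds at some $t<\theta$. The numbers
$H_i$ and $h_i$ are fixed by the conditioning, and each neuron is updated
using only its own threshold and fresh randomness. A neuron remains clean in
one of two ways. Either its threshold is redrawn, or its outcome is silence,
which reveals about $\zeta_i$ only that $\zeta_i>H_i+h_i$. The claim at time
$t+1$ follows from the memoryless property.

Consequently a clean neuron uses step 2 with probability
$e^{-h_i}=(1+v_i')/(1+v_i)$, and step 1 with probability
$(v_i-v_i')/(1+v_i)$. Every outcome thus has probability equal to its weight
divided by $1+v_i$, independently across neurons. These are the required
probabilities, and they depend on the past only through $X$.
\end{proof}

\subsection*{The probability of imitating the pruned network}

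Muting changes the behaviour of a neuron completely. Its cost is nevertheless
quadratic in $\delta$, because the path does not show which silent neurons are
muted.

\begin{lemma}\label{lem:cost}
Let $\delta\le1$, let $\sigma\le\ell$ be a stopping time of the path, and let
$\mathcal A$ be an event determined by the path up to time $\sigma$. Suppose
that every $x\in\mathcal A$ satisfies
\[
\sum_{t<\sigma}n_x[t]\le\frac NB\:,\qquad
B\sum_{t<\sigma}(a_t+5\delta)^2\,n_x[t]\le K\:.
\]
Then $P(\mathcal A)\ge e^{-K}Q(\mathcal A)^2$.
\end{lemma}

\begin{proof}
Fix a path $x$ up to time $t$. It determines all the drives, so its
probability in the pruned network, given the thresholds, is a product over the
neurons. Each factor involves the thresholds of one neuron only. Given the
path, the neurons are therefore muted independently. By Bayes' formula, neuron
$i$ is muted with probability
\[
\pi_i=\frac{1-e^{-\delta}}{1-e^{-\delta}+e^{-\delta}\omega_i}\:,\qquad
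\omega_i=\prod_s\frac1{1+(1-a_s)v_i(x,s)}\:,
\]
where the product runs over the steps $s<t$ since its threshold was last
drawn. If $\sum_{s<t}n_x[s]\le N/B$, then Eq.~(\ref{drive}) gives
$\omega_i\ge e^{-1}$, and hence $\pi_i\le e(e^\delta-1)\le5\delta$.

Given the path up to time $t$, the next spikes are thus independent under both
laws. Their probabilities are $p_i=\Phi(v_i)$ under $P$ and
$q_i=(1-\pi_i)\Phi((1-a_t)v_i)$ under $Q$, where $v_i=v_i(x,t)$. By concavity
of $\Phi$, $(1-a_t-\pi_i)p_i\le q_i\le p_i<1$. In particular $Q\ll P$. Since
$p_i/(1-p_i)=v_i$,
\[
\chi_t:=\sum_{i:\,p_i>0}\frac{(p_i-q_i)^2}{p_i(1-p_i)}
\le\sum_i(a_t+\pi_i)^2\,v_i\:.
\]
By Eq.~(\ref{drive}) and the hypotheses, $\sum_{t<\sigma}\chi_t\le K$ on
$\mathcal A$.

Let $L_t$ be the density of $Q$ with respect to $P$ on paths up to time $t$.
Under $P$,
\[
\E_t\,L_{t+1}^2
=L_t^2\prod_{i:\,p_i>0}\Bigl(1+\frac{(p_i-q_i)^2}{p_i(1-p_i)}\Bigr)
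\le L_t^2\,e^{\chi_t}\:.
\]
So $L_t^2\exp(-\sum_{s<t}\chi_s)$ is a supermartingale, and optional stopping
gives $\E_P[L_\sigma^2\one_{\mathcal A}]\le e^K$. By the Cauchy--Schwarz
inequality,
$Q(\mathcal A)^2=(\E_P[L_\sigma\one_{\mathcal A}])^2\le e^KP(\mathcal A)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

Put $m=N\rb$. Since $\beta\le1/64$, we have
$8\le\beta^{-1/2}\le\ell\le\frac98\beta^{-1/2}$ and $4\beta\ell\le1$.

\paragraph{Part (a).}
In one window, let $G$ be the set of paths with $|n_x[t]-m|\le\eta m$ for all
$0\le t\le\ell$. Take $a_t=a$, where $(1-a)^\ell=1-8\eta$, so that
$a\le16\eta/\ell\le2\eta$. Take $\delta=6\eta\beta\ell\le1$. Use the coupling
of Lemma~\ref{lem:couple}, and put $Z=n_X[\ell]-\hat n[\ell]$.

If both $X$ and $Y$ lie in $G$, each summand in (\ref{budget}) is at most
$2\eta m+2am\le6\eta m$. Then (\ref{budget}) holds, and
$Z\le n_X[\ell]-n_Y[\ell]\le2\eta m$. On the other hand, for $X\in G$ we have
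$0\le Z\le2m$, and Eq.~(\ref{thin}) gives
$\E[Z|X]=8\eta\,n_X[\ell]\ge4\eta m$. Hence $\Pr(Z>2\eta m\,|\,X)\ge\eta$.
Together these facts give $Q(G^c)\ge\eta P(G)$.

Apply Lemma~\ref{lem:cost} to $\mathcal A=G^c$, with $\sigma$ the minimum of
$\ell$ and the exit time from the band. There are at most $2m\ell\le N/B$
spikes before $\sigma$, and we can take
\[
K=2N\beta\ell\,\eta^2\Bigl(\frac{16}\ell+30\beta\ell\Bigr)^2
\le C_0\eta^2N\beta^{3/2}\:.
\]
Thus $P(G^c)\ge\eta^2P(G)^2e^{-K}$. Considering the cases $P(G)\ge1/2$ and
$P(G)<1/2$, we obtain $P(G^c)\ge\frac14\eta^2e^{-K}$. This holds whatever the
past of the window. Forced firing plays no role, since a silent state is
outside the band. Applying the estimate to $\lfloor t/\ell\rfloor$ consecutive
windows proves (a).

\paragraph{Part (b), one window.}
Let $S=4m\ell$, and now let $G$ be the set of paths with
$\sum_{t<\ell}n_x[t]\le S$. Take
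\[
\delta=\frac{BS}N=4\beta\ell\le1\:,\qquad
a_t=1-\Bigl(\frac{\ell-t-1}{\ell-t}\Bigr)^2\le\frac2{\ell-t}\:.
\]
Then $f_t=(1-t/\ell)^2$, so $f_\ell=0$ and $a_t^2f_t\le4/\ell^2$.

If $X\in G$, then (\ref{budget}) holds, so $n_Y[t]\le\hat n[t]\le n_X[t]$
throughout the window. By Eq.~(\ref{thin}), $\hat n[\ell]=0$ almost surely,
and $\E[\sum_{t<\ell}a_t^2\hat n[t]\,|\,X]\le4S/\ell^2$ for $X\in G$. Markov's
inequality shows that the event
\[
\mathcal A=\Bigl\{x:\ n_x[\ell]=0,\ \ \sum_{t<\ell}n_x[t]\le S,\ \
\sum_{t<\ell}a_t^2\,n_x[t]\le\frac{8S}{\ell^2}\Bigr\}
\]
has $Q(\mathcal A)\ge P(G)/2$. Since
$(a_t+5\delta)^2\le2a_t^2+50\delta^2$, Lemma~\ref{lem:cost} applies with
$\sigma=\ell$ and
\[
K=\frac{16BS}{\ell^2}+50B\delta^2S
=\frac{64N\beta}\ell+3200N\beta^3\ell^3\le C_0N\beta^{3/2}\:.
\]
Therefore
\begin{equation}
P(n_x[\ell]=0)\ge\alpha\,P(G)^2\:,\qquad
\alpha=\tfrac14e^{-C_0N\beta^{3/2}}\:. \label{window}
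\end{equation}

\paragraph{Part (b), many windows.}
Return to the network with forced firing. Let $J=\lfloor t/\ell\rfloor$, which
we may assume to be positive. For $0\le k<J$, let $G_k$ be the event that
there are at most $S$ spikes in $[k\ell,(k+1)\ell)$. Let $D_k$ be the event
that some time in $[k\ell,(k+1)\ell]$ is silent. Write $g_k$ for the
probability of $G_k$ given the past up to time $k\ell$ and the random data of
the rule.

Inside a window, the forced and unforced networks agree up to the first silent
time, after which the unforced one has no spikes. So Eq.~(\ref{window}) shows
that $D_k$ has conditional probability at least $\alpha g_k^2$. With
$\lambda=\alpha/8$,
\[
\E_{k\ell}\,e^{\lambda\one_{G_k}-\one_{D_k}}
\le\E_{k\ell}\,e^{-\one_{D_k}}+(e^\lambda-1)g_k
\le1-\frac{\alpha g_k^2}2+2\lambda g_k\le1+\frac\alpha{32}\:.
\]
Hence
$\E\exp\sum_k(\lambda\one_{G_k}-\one_{D_k})\le e^{\alpha J/32}$.

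If the mean activity is at most $\rb$, then at most $mt/S=t/(4\ell)\le J/2$ of
the events $G_k$ fail. If $R[t]\le\mathcal R=\alpha J/128$, then at most
$\alpha J/64$ of the events $D_k$ occur, since each time belongs to at most
two closed windows. When both hold, the sum in the exponent is at least
$3\alpha J/64$. By Markov's inequality, this has probability at most
$e^{-\alpha J/64}\le e^{-\mathcal R}$. \qed

\subsection*{Proof of Theorem~\ref{thm:two}}

From now on $\eps=\tau^{-1/2}$ and $m=N/\tau$. The constants $c$, $C$ and
those in $O(\cdot)$ depend only on $A_1,A_2,u$ and may change from line to
line. We take $\tau$ large.

\paragraph{Fixed point.}
Put $p=\Phi(U^*)\in(0,1)$. The fixed point equations of (\ref{map}) are
equivalent to $\rho^*=p/(1+p)$, $U_k^*=pb_k^*$,
$\bar W_k^*=A_k-u\tau_kU_k^*$ and
\begin{equation}
b_k^*=\frac{A_k(1-\rho^*/\tau_k)}{1+p(1-1/\tau_k)(1+u\tau_k)}\:,\qquad
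b_1^*+b_2^*=\frac1{1-p}\:. \label{fixed}
\end{equation}
As $p$ grows, the sum $b_1^*+b_2^*$ decreases from $A_1+A_2>1$, while
$1/(1-p)$ increases from $1$ to infinity. So there is exactly one root, and it
is continuous in $\tau$. For $p=y/\tau$ with fixed $y>0$, the two sides tend to
$A_1/(1+uy)+A_2$ and to $1$. By monotonicity,
\[
\tau p\to\frac{A_1+A_2-1}{u(1-A_2)}\:,\qquad b_1^*\to1-A_2\:,\qquad
b_2^*\to A_2\:.
\]
In particular, the numbers $\kappa_k=u\tau U_k^*$ have positive finite limits.
Also
\[
\bar W_k^*-b_k^*=(1-u-1/\tau_k)U_k^*+\rho^*A_k/\tau_k=O(1/\tau)\:,
\]
which gives $\bar W_1^*+\bar W_2^*=1+O(1/\tau)$.

\paragraph{Contraction.}
Introduce the affine coordinates
\[
r=\frac U{U^*}-1\:,\quad z_k=\frac{\bar W_k-\bar W_k^*}\eps\:,\quad
e_0=\frac\rho{\rho^*}-1-r\:,\quad e_k=\frac{U_k}{U_k^*}-1-r\:.
\]
Since $U_1^*e_1+U_2^*e_2=0$, the state is described by
$x=(\xi,e)\in\mathbb R^5$, where $\xi=(r,z_1,z_2)$ and $e=(e_0,e_1)$. The
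Euclidean norm $|x|$ and the distance $d$ are comparable, uniformly in $\tau$.
For $|x|\le1$,
\begin{gather*}
\frac{\Phi(U)}p=(1+r)\frac{1+U^*}{1+U}=1+r+O(\eps^2|x|)\:,\\
b_k=b_k^*+\eps z_k+O(\eps^2|x|)\:,\qquad
\frac{1-\rho}{1-\rho^*}=1+O(\eps^2|x|)\:.
\end{gather*}
So the MF map $x^+=F(x)$ takes the form
\begin{equation}
\begin{aligned}
r^+&=r+\eps(1+r)(z_1+z_2)+O(\eps^2|x|)\:,\\
z_1^+&=(1-\eps^2)z_1-\eps\kappa_1(r+e_1)\:,\\
z_2^+&=(1-\eps)z_2-\eps\kappa_2(r+e_2)\:,\\
e^+&=O(\eps|x|)\:.
\end{aligned}\label{expand}
\end{equation}
In particular $\xi^+=\xi+\eps\mathsf L\xi+O(\eps|e|+\eps|x|^2+\eps^2|x|)$,
where
\[
\mathsf L=\begin{pmatrix}0&1&1\\-\kappa_1&0&0\\-\kappa_2&0&-1\end{pmatrix},
\qquad
\det(sI-\mathsf L)=s^3+s^2+(\kappa_1+\kappa_2)s+\kappa_1\:.
\]
Since $\kappa_1+\kappa_2>\kappa_1>0$, the Routh--Hurwitz criterion shows that
all eigenvalues of $\mathsf L$ have negative real part, also in the limit
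$\tau\to\infty$. This is where the fast pool is needed. The solution
$\mathsf H$ of $\mathsf L^{\mathsf T}\mathsf H+\mathsf H\mathsf L=-I$
therefore converges to a positive definite matrix. Define
$\|x\|^2=\xi^{\mathsf T}\mathsf H\xi+|e|^2$, which is uniformly comparable to
$|x|^2$. Then
\begin{align*}
\|F(x)\|^2&\le\|x\|^2-\eps|\xi|^2-|e|^2
+C\bigl(\eps|\xi||e|+\eps|x|^3+\eps^2|x|^2\bigr)\\
&\le\|x\|^2-\eps|\xi|^2-\tfrac12|e|^2+C\eps\,(|x|+\eps)\,|x|^2\:.
\end{align*}
For a sufficiently small $\eta_0$ we obtain
\begin{equation}
\|F(x)\|\le(1-c\eps)\|x\|\qquad\text{when }\|x\|\le\eta_0\:.
\label{contract}
\end{equation}
This bounds the eigenvalues at the fixed point and completes part (a).

\paragraph{Demographic noise.}
Since the distances are comparable, it suffices to bound the probability that
$\|x\|$ exceeds $\eta\le\eta_0$ by time $t$, starting from
$\|x[0]\|\le\eta/2$. While $\|x[t]\|\le\eta$, Eq.~(\ref{map}) gives
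$x[t+1]=F(x[t])+\nu$, where
\begin{equation}
\nu=\sum_j\psi_j\,(X_j[t+1]-p_j)\:,\qquad \|\psi_j\|\le C/m\:,\qquad
\sum_jp_j\le Cm\:. \label{noise}
\end{equation}
Here $p_j$ is the firing probability of neuron $j$, and both $p_j$ and the
vector $\psi_j$ are determined by the past. A Bernoulli variable with mean $p_j$
satisfies $\E\,e^{y(X_j-p_j)}\le\exp(p_j(e^y-1-y))$. So, for the inner product
associated with $\|\cdot\|$, every unit vector $w$ and $0\le\lambda\le m$,
\begin{equation}
\E_t\,e^{\lambda\langle w,\nu\rangle}\le e^{C\lambda^2/m}\:. \label{mgf}
\end{equation}

The average of $e^{\lambda\langle w,x\rangle}$ over the unit sphere equals
$g(\lambda\|x\|)$, where $g(s)$ is the average of $e^{sw_1}$ over the standard
unit sphere of $\mathbb R^5$. The function $\log g$ is even and strictly
convex, so it increases on $[0,\infty)$ and its derivative is at least some
$c>0$ on $[1,\infty)$. Also $ce^{3s/4}\le g(s)\le e^s$ for $s\ge0$. Averaging
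(\ref{mgf}) over $w$ and using (\ref{contract}),
\begin{equation}
\E_t\,g(\lambda\|x[t+1]\|)\le
e^{C\lambda^2/m}\,g\bigl((1-c\eps)\lambda\|x[t]\|\bigr)\:. \label{step}
\end{equation}

Choose $\lambda=c_1\eta m\eps$ with a small constant $c_1$. We may assume
$\lambda\eta\ge8$, since otherwise the asserted bound exceeds one for large
$C$. If $\eta/4\le\|x[t]\|\le\eta$, the right-hand side of (\ref{step}) is at
most
\[
g(\lambda\|x[t]\|)\,\exp\bigl((Cc_1-c)\,\eps\lambda\eta\bigr)
\le g(\lambda\|x[t]\|)\:.
\]
If $\|x[t]\|<\eta/4$, it is at most $e^{\lambda\eta/2}$. Let $\sigma$ be the
first time at which $\|x\|>\eta$. Summing over the steps gives
$\E\,g(\lambda\|x[t\wedge\sigma]\|)\le(t+1)e^{\lambda\eta/2}$. Hence
\[
\Pr(\sigma\le t)\le\frac{(t+1)e^{\lambda\eta/2}}{g(\lambda\eta)}
\le C(t+1)\,e^{-\lambda\eta/4}\:.
\]
Since $\lambda\eta=c_1\eta^2N\tau^{-3/2}$, this is the bound in (b).

\paragraph{Initial states.}
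Let $\lfloor N\rho^*\rfloor$ neurons fire at time $0$. Give them the weights
$U_k^*/\rho^*=(1+p)b_k^*$, and give the other neurons the weights
\[
\frac{\bar W_k^*-U_k^*}{1-\rho^*}
=\frac{A_k-(1+u\tau_k)\,p\,b_k^*}{1-\rho^*}\:.
\]
For large $\tau$ both lie in $[0,A_k]$, by Eq.~(\ref{fixed}) and because
$(1+u\tau_k)b_k^*\to\infty$. Only the rounding contributes to $d[0]$, so
$d[0]\le C\tau/N$. If $\eta^2N\ge\tau^{3/2}$, this is at most
$C\eta^2\eps\le c\eta$. \qed

\subsection*{Proof of Proposition~\ref{prop:one}}

The fixed point calculation and the expansion (\ref{expand}) remain valid when
all terms of the second pool are deleted. Then $e_1=0$ and
$\kappa=\kappa_1\to A-1$. With $z=z_1$, one step of the finite network is
\[
r^+=r+\eps(1+r)z+O(\eps^2|x|)+\nu\:,\qquad
z^+=(1-\eps^2)z-\eps\kappa r\:,
\]
where $\nu$ now denotes the noise in $r$. Put $\gamma=20A$. Let $\sigma$ be the
first time at which one of the following occurs:
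\[
\text{(i) }|\rho/\rho^*-1|>\eta\:,\qquad
\text{(ii) }|r|>2\eta\:,\qquad
\text{(iii) }|z|>\gamma\eta\:.
\]
Before $\sigma$ we have $|x|\le C\eta$. Equation~(\ref{noise}) gives
$\E_t\nu^2\le C/m$ and $\E_t\nu^4\le C/m^2$. By the Cauchy--Schwarz inequality,
\[
\E_t\nu^2=\frac{\Phi(U)(1-\Phi(U))}{(NU^*)^2}
\sum_{j:\,X_j[t]=0}W_j^{(1)}[t+1]^2
\ge\frac{\Phi(U)(1-\Phi(U))\,b_1^2}{N(U^*)^2}\ge\frac cm\:.
\]

\paragraph{Noise supplies energy faster than damping removes it.}
Let $h$ be a $C^2$ function on $\mathbb R$ that equals $r-\log(1+r)$ for
$|r|\le1/2$ and satisfies $4/9\le h''\le4$. Put
$\mathcal E=h(r)+z^2/(2\kappa)$. Before $\sigma$, convexity gives
\[
\E_t\,\mathcal E^+-\mathcal E\ge
\frac r{1+r}\,\E_t(r^+-r)+\frac29\,\E_t\nu^2+\frac z\kappa\,(z^+-z)
\ge\frac cm-C\eps^2\eta^2\:,
\]
because the two terms $\pm\eps rz$ cancel. If $\eta^2N/\tau^2$ is small
enough, the right-hand side is at least $c/(2m)$.

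At time $\sigma\wedge t$ we have
$\mathcal E\le C(\eta^2+\nu^2)\le C(\eta^2+\nu^4/\eta^2)$, where $\nu$ is the
noise of the last step. Bounding this $\nu^4$ by its sum over all the steps,
optional stopping gives
\[
\frac cm\,\E[\sigma\wedge t]\le
C\eta^2+\frac C{m^2\eta^2}\,\E[\sigma\wedge t]\:.
\]
Since $m\eta^2\ge\sqrt\tau$ is large, the last term can be absorbed, and
$\E\sigma\le C\eta^2N/\tau$. For small $\eta^2N/\tau^2$, Markov's inequality
gives $\Pr(\sigma>\tau/2)\le1/8$.

\paragraph{The activity leaves the band soon after $\sigma$.}
Suppose that (ii) holds at some time and (i) does not. The next number of
spikes is binomial and is stochastically increasing in $r$. At $r=\pm2\eta$ it
has mean $N\rho^*(1\pm2\eta+O(\eps^2\eta))$ and variance at most $Cm$. By
Chebyshev's inequality, (i) occurs at the next step except with probability
$C/(m\eta^2)\le1/8$.

Suppose finally that only (iii) holds at time $\sigma$, so that
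$\gamma\eta<|z|\le(\gamma+1)\eta$. Follow the network for $\lceil1/\eps\rceil$
more steps, stopping if (i) or (ii) occurs. In each step
$|z^+-z|\le\eps^2|z|+2\eps\kappa\eta$. So $z$ keeps its sign and
$\gamma\eta/2\le|z|\le2\gamma\eta$. The drift of $r$ has the sign of $z$ and
modulus at least $\eps\gamma\eta/4\ge5\eps\eta$. For $|r|$ to stay below
$2\eta$ throughout, the accumulated noise must have modulus at least $\eta$.
The stopped sum of the noise terms has variance at most $C/(m\eps)$, so this
has probability at most $C\tau^{3/2}/(\eta^2N)$, which is at most $1/8$ by
hypothesis.

Adding the three exceptional probabilities, we find that
$T_\eta\le\tau/2+\lceil\sqrt\tau\,\rceil+1\le\tau$ with probability at least
$5/8$. \qed

\subsection*{Proof of Corollary~\ref{cor}}

For the lower bound in (a), define $\beta=B\rb$ by
$C_0N\beta^{3/2}=\frac14\log t$. Then $\beta\le1/64$ and $\ell\le CN^{1/3}$.
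Thus $\mathcal R\ge c\,t^{3/4}N^{-1/3}\ge\log t$ for large $N$, and
Theorem~\ref{thm:lower}(b) applies.

For the lower bound in (b), define $\eta$ by
$C_0\eta^2N\beta^{3/2}=\frac14\log t$. The hypotheses give $\beta\le1/64$,
$\eta\le1/16$ and $\ell\le CN^{1/3}$. The exponent in
Theorem~\ref{thm:lower}(a) is then at least
$c\,t^{3/4}\log t/(N\beta)$, which exceeds $\log t$ for large $N$ because
$t\ge N^2$.

For the upper bounds take $u=A_2=1/2$ and $A_1=B-1/2$. Choose $\eta$ and
$\tau$ so that $c\eta^2N\tau^{-3/2}=3\log t$, with the constant $c$ of
Theorem~\ref{thm:two}(b). In (a), fix $\eta=\min\{\eta_0,1/2\}$ and solve for
$\tau$. In (b), choose $\tau$ with $\rho^*=\rb$, which is possible by
continuity, and solve for $\eta$. The hypotheses ensure $\tau\ge\tau_0$ and
$\eta\le\eta_0$. Since $\eta^2N\ge\tau^{3/2}$ for large $N$, a suitable
initial state exists. The probability of leaving the band by time $t$ is at
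most $C(t+1)t^{-3}\le1/t$. \qed

\end{document}
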